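\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}

\newcommand{\val}{\operatorname{val}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\prio}{\mathrm{prio}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\SLP}{\mathrm{PosSLP}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Exact Values of Concurrent Stochastic Games with LimSup and LimInf Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the problem of comparing, exactly, the value of a finite concurrent
stochastic game with a rational number. The game has rational data and a limsup
or liminf objective. We show that the problem is in NP $\cap$ coNP relative to
an oracle for PosSLP, the sign problem for arithmetic circuits. Consequently, the
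NP $\cap$ coNP bound of Chatterjee and Henzinger for turn-based games extends to
all concurrent games if and only if PosSLP is in NP. The upper bound also holds
for reachability, parity, and limit-average objectives. It strengthens the
recent bound $\exists\reals\cap\text{co-}\exists\reals$ for reachability and
limit-average objectives. Using a known approximation algorithm, we also solve
the problem deterministically, without an oracle, in time polynomial in the input
size and in the product, over all states, of the smaller of the two numbers of
actions.
\end{abstract}

\section{Introduction}

A \emph{concurrent stochastic game} is played by two players on a finite set of
states. In each round the players select actions simultaneously and
independently, and the state and the two actions fix the distribution of the next
state. The game is \emph{turn-based} if in each state at most one player has a
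choice. Every state carries a reward. Under the \emph{limsup} (resp.\
\emph{liminf}) objective, player~2 pays to player~1 the largest (resp.\ smallest)
reward that occurs infinitely often. Such a game has a value, and the
\emph{threshold problem} asks whether the value at a given state is at least a
given rational number.

Chatterjee and Henzinger~\cite{CH} placed the threshold problem for turn-based
games in $\NP\cap\coNP$. Recently Asadi, Chatterjee, Ibsen-Jensen, and
Totzke~\cite{ACIT}, building on a search procedure of OpenAI~\cite{OAI}, showed
that polynomially many digits of the value can be obtained in polynomial time,
even for concurrent games. Turn-based games have rational values of polynomial
length, so their threshold problem is now in~P. For concurrent games this
argument fails, because the value can differ from the threshold by a doubly
exponentially small amount. Here Asadi and Chatterjee~\cite{AC} proved that the
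threshold problem is hard for PosSLP, the problem of deciding whether an
arithmetic circuit computes a positive integer. For reachability and
limit-average objectives they also proved membership in
$\exists\reals\cap\text{co-}\exists\reals$, where a witness may consist of
arbitrary real numbers.

In this paper we show that witnesses of polynomially many \emph{bits} suffice.
For finite concurrent games with rational data and limsup or liminf objectives,
we prove the following.
\begin{enumerate}
\item The threshold problem is in $\NP^{\SLP}\cap\coNP^{\SLP}$. This class is
contained in $\exists\reals\cap\text{co-}\exists\reals$ and is not known to equal
it. The bound holds also for reachability, parity, and limit-average objectives.
\item The threshold problem is in $\NP\cap\coNP$ if and only if $\SLP\in\NP$.
Thus the sign of a circuit is the only obstacle to extending the theorem
of~\cite{CH} to concurrent games.
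\item The threshold problem is decidable in deterministic time polynomial in the
input size and in $D$, the product over all states of the smaller of the two
numbers of actions. Turn-based games are the case $D=1$. The problem therefore
stays in P if we add a constant number of arbitrary concurrent states, or
logarithmically many with a bounded number of actions.
\end{enumerate}
The first statement is the main result. The second combines it with the hardness
result of~\cite{AC}, and the third combines a degree bound with the algorithm
of~\cite{ACIT}. We do not know whether the nondeterminism in the first statement
can be removed.

We first replace the game by a game that stops with very small probabilities. We
then need exponentially many digits of its value from polynomially many
arithmetic operations. The usual analysis of Newton's method does not provide
them: the stopping probabilities are doubly exponentially small, and the local
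matrix games can be nearly singular. We overcome the first difficulty with a
norm, weighted by expected numbers of visits, in which the optimality equations
are well conditioned for all stopping probabilities. We overcome the second with
a regularized Newton step, whose convergence is superlinear except when the
residual passes a singular value of one fixed matrix. To start this iteration, it
suffices to know the leading digits of a pair of optimal strategies.

\head{Related work.}
Games with limsup and liminf objectives are surveyed in~\cite{CDH}, and
extensions of the bounds of~\cite{AC} to $\omega$-regular objectives are
discussed in that paper. Exact polynomial-time algorithms for discounted and
limit-average games with a fixed total number of states appear in~\cite{HKLMT}.
Our reduction to stopping games (Section~\ref{sec:stop}) adapts known arguments:
iterated discount limits and nested fixed points~\cite{AHM,KZ}, the determinant
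method of Attia and Oliu-Barton~\cite{AOB,OB}, and its version with several
discount factors~\cite{ACSS}. Floating-point strategies were used as witnesses
for approximation by Frederiksen and Miltersen~\cite{FM}.

The new part of the proof is Section~\ref{sec:refine}. Its iteration is a
Levenberg--Marquardt method with the squared residual as damping parameter, as in
Yamashita and Fukushima~\cite{YF}. Their analysis assumes an error bound on all
unknowns, whereas we have a good bound on the values only, and not on the
strategies. Our error bound is related to Solan's perturbation
theorem~\cite{Solan}, and its proof applies a convex function to a vector of
values, an idea also used in~\cite{AC,ACIT}. The counting of critical scales is
in the spirit of Vavasis and Ye~\cite{VY}.

\section{Definitions}

\head{Game structures.}
A \emph{concurrent game structure} $G$ consists of a set $S=\{1,\ldots,n\}$ of
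states, nonempty finite action sets $A_s$ and $B_s$ for each state $s$, and a
probability distribution $\delta(s,a,b)$ on $S$ for all $a\in A_s$ and
$b\in B_s$. Let $m$ be the largest size of an action set, and let
\[
D=\prod_{s\in S}\min\{|A_s|,|B_s|\}.
\]
The structure is \emph{turn-based} if $D=1$. A \emph{reward function} is a map
$r:S\to\rats$. All probabilities and rewards are rationals, listed in binary, and
$|G|$ is the length of this description. Logarithms are to base~2, and $\one$ is
the all-ones vector.

\head{Plays and strategies.}
A \emph{play} $\omega$ is an infinite sequence $s_0,a_0,b_0,s_1,\ldots$ of states
and actions, and $\Inf(\omega)$ is the set of states that occur in it infinitely
often. A \emph{strategy} maps each finite history ending in a state to a
distribution on the player's actions at that state. It is \emph{memoryless} if it
depends on the last state only, and \emph{pure} if it does not randomize. A state
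$s$ and strategies $\sigma,\pi$ of players 1 and 2 determine an expectation
operator $\Exp_s^{\sigma,\pi}$.

\head{Quantitative objectives.}
We consider the objectives
\[
\limsup(r)(\omega)=\max_{s\in\Inf(\omega)}r(s),\qquad
\liminf(r)(\omega)=\min_{s\in\Inf(\omega)}r(s).
\]
Both are instances of the \emph{priority} objective
$\prio(r)(\omega)=r(\max\Inf(\omega))$: number the states by nondecreasing reward
for limsup, and by nonincreasing reward for liminf. \emph{Parity} objectives are
the priority objectives with rewards in $\{0,1\}$. A \emph{reachability}
objective becomes both a limsup and a liminf objective if the targets are made
absorbing with reward~1 and all other states get reward~0. The
\emph{limit-average} objective is $\liminf_k\frac1k\sum_{i<k}r(s_i)$.

\head{Circuits.}
A \emph{circuit} is a sequence of gates. Each gate is an input, the constant~1,
or the sum, difference, product, or quotient of two earlier gates. Division by
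zero is not allowed. A circuit without inputs is \emph{closed}. By repeated
squaring, $2^{-E}$ has a closed circuit of size $O(1+\log E)$ for each integer
$E\ge1$. The problem PosSLP~\cite{ABKM} asks whether a closed circuit without
divisions computes a positive integer. By keeping numerators and denominators
apart, a polynomial-time machine with a PosSLP oracle can check that a closed
circuit never divides by zero, and can compare any two of its gates. The class
$\exists\reals$ consists of the problems that reduce in polynomial time to the
existential theory of the reals. It contains $\NP^{\SLP}$, since the values of
the gates in all oracle queries can be guessed as real numbers.

\head{Values.}
For a real matrix $M$, we write $\val M$ for the value of the matrix game in
which the row player maximizes. For games of infinite duration we use the
following theorem.

\begin{theorem}[Determinacy \cite{Martin,MS}]\label{thm:det}
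For every concurrent game structure, every bounded Borel function $f$ on plays,
and every state $s$, we have
$\sup_\sigma\inf_\pi\Exp_s^{\sigma,\pi}[f]=\inf_\pi\sup_\sigma\Exp_s^{\sigma,\pi}[f]$.
\end{theorem}

This number is the \emph{value} at $s$. The \emph{threshold problem} asks, given
$G$, $r$, $s$, and a rational $q$, whether the value at $s$ is at least~$q$.

\section{The Complexity of Concurrent Games with LimSup and LimInf Objectives}

We work with the objective $\prio(r)$. After collecting some standard facts, we
reduce the problem to stopping games, give an algorithm that refines approximate
strategies in stopping games, and derive the complexity bounds.

\begin{remark}
An increasing affine map applied to the rewards changes the values by the same
map. We apply such a map to the rewards and the threshold, and assume from now on
that all rewards lie in $[0,1]$.
\end{remark}

\subsection{Basic results}

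\head{Matrix games.}
We need the following description of optimal strategies.

\begin{lemma}[Shapley and Snow \cite{SS}]\label{lem:ss}
If $\val M>0$, then $M$ has a nonsingular square submatrix $M'$ such that
$\val M=1/(\one^{\top}M'^{-1}\one)$ and the vectors $(\val M)\,\one^{\top}M'^{-1}$
and $(\val M)\,M'^{-1}\one$, extended by zeros, are optimal. In particular,
$\det M'=(\val M)\,\one^{\top}\mathrm{adj}(M')\one$.
\end{lemma}

For a matrix with entries in $[-2,2]$, we add 3 to every entry and call an
optimal pair given by the lemma \emph{basic}. The supports of a basic pair are no
larger than the smaller dimension of the matrix. By Gaussian elimination, some
circuit of polynomial size computes the pair from the entries.

\head{Heights.}
Let $h$ be the absolute logarithmic Weil height of algebraic numbers, and let the
\emph{length} of an integer polynomial be the sum of the absolute values of its
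coefficients. We use only the following facts.

\begin{lemma}[{\cite[Chapter 3]{Wald}}]\label{lem:height}
\begin{enumerate}
\item For integers $a$ and $b\neq0$ we have $h(a/b)\le\log\max\{|a|,|b|\}$. A root
of a nonzero integer polynomial of length at most $H$ has height at most
$\log H$.
\item The sum, difference, product, and quotient of $\alpha$ and $\alpha'$ have
height at most $h(\alpha)+h(\alpha')+1$.
\item If $\alpha\ne0$ has degree at most $d$, then $|\alpha|\ge2^{-d\,h(\alpha)}$.
\end{enumerate}
\end{lemma}

\head{Stopping games.}
For $\lambda\in[0,1)^S$, the game $G_\lambda$ is played as follows. At each visit
to a state $s$, before the actions are chosen, the play stops with probability
$\lambda_s$, and the payoff is then $r(s)$. A play that never stops has payoff
$\prio(r)$. Stopping can be modeled by absorbing states, so $G_\lambda$ has a
value vector $v(\lambda)\in[0,1]^S$ by Theorem~\ref{thm:det}. Our goal is $v(0)$.
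For $v\in\reals^S$, define the matrix $U_s(v)$ by
\[
U_s(v)_{ab}=\lambda_s r(s)+(1-\lambda_s)\sum_{t\in S}\delta(s,a,b)(t)\,v_t-v_s .
\]

\begin{lemma}[Shapley \cite{Shapley}]\label{lem:shapley}
Let $\lambda\in(0,1)^S$. The map $\Psi$ given by $\Psi_s(v)=v_s+\val U_s(v)$ is a
monotone contraction in the maximum norm, and its fixed point is $v(\lambda)$.
Optimal strategies in the matrix games $U_s(v(\lambda))$ form optimal memoryless
strategies in $G_\lambda$.
\end{lemma}

The map $\Psi$ is continuous in $\lambda$ and contracts by the factor
$1-\min_s\lambda_s$. Hence $v(\lambda)$ is continuous on $(0,1)^S$.

\subsection{Reduction to stopping games}\label{sec:stop}

We first show that $v(0)$ is an iterated limit of values of stopping games. Then
we determine how small the stopping probabilities must be.

\begin{lemma}\label{lem:limit}
We have $v(0)=\lim_{\lambda_n\downarrow0}\cdots\lim_{\lambda_1\downarrow0}v(\lambda)$.
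\end{lemma}
\begin{proof}
Fix $j$, let $\lambda_1=\cdots=\lambda_{j-1}=0$, and fix
$\lambda_{j+1},\ldots,\lambda_n>0$. Write $u(t)$ for the value vector when
$\lambda_j=t$. It suffices to show that $u(t)\to u(0)$ as $t\downarrow0$.

Let $g_s(c)$ be the value of the game that starts in $s$ and is cut off, with
payoff $c$, as soon as it is in $j$. Let $f(c)$ be the value of the game that
starts in $j$, omits the first chance to stop, and is cut off with payoff $c$ on
returning to $j$. These functions are 1-Lipschitz and do not depend on $t$. The
payoff is independent of finite prefixes. Concatenating nearly optimal
strategies, for either player, therefore gives
\begin{equation}\label{eq:dp}
u_s(t)=g_s(u_j(t)),\qquad u_j(t)=t\,r(j)+(1-t)f(u_j(t)).
\end{equation}
So it suffices to show that $u_j(t)\to u_j(0)$.

We claim that $u_j(0)\ge c$ if (i)~$f(c)>c$, or (ii)~$f(c)=c\le r(j)$. Let $t=0$
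and start in $j$. After the $i$-th return to $j$, for $i\ge0$, let player~1 use an
$\varepsilon2^{-i-1}$-optimal strategy of the game defining $f(c)$. Fix any
strategy of player~2, and let $p_i$ be the probability of at least $i$ returns.
Let $X_i$ be $c$ if there are at least $i$ returns, and the payoff otherwise. Then
$\Exp[X_{i+1}]-\Exp[X_i]\ge p_i(f(c)-c-\varepsilon2^{-i-1})$, and so
\[
\Exp[X_i]\ge c-\varepsilon+(f(c)-c)\sum_{l<i}p_l .
\]
In case (i), the boundedness of the $X_i$ gives $\sum_l p_l<\infty$, so almost
surely there are finitely many returns. In case (ii), almost every play with
infinitely many returns visits the states above $j$ only finitely often, because
these states have positive stopping probabilities. Its payoff is thus
$r(j)\ge c$. In both cases the payoff is almost surely at least $\lim_iX_i$, and
the claim follows by bounded convergence.

Now let $t_i\downarrow0$ be any sequence for which $c_i=u_j(t_i)$ converges, say
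to $c$. By~\eqref{eq:dp} we have $f(c)=c$. If $c\le r(j)$, then $u_j(0)\ge c$ by
(ii). If $c>r(j)$, then for large $i$ we have
$f(c_i)-c_i=t_i(c_i-r(j))/(1-t_i)>0$. Hence $u_j(0)\ge c_i$ by (i), and again
$u_j(0)\ge c$. The same argument for player~2 gives $u_j(0)\le c$.
\qed
\end{proof}

Let $Q$ be the product of the denominators of all probabilities and rewards, and
let
\[
H=2^{D\lceil\log(2D(4Q)^n)\rceil}.
\]
Then $\log H$ is at most $D$ times a polynomial in $|G|$, and $D\le m^n$.

\begin{lemma}\label{lem:poly}
For every state $s$ and every $\lambda\in(0,1)^S$ there is an integer polynomial
$F(X,Y_1,\ldots,Y_n)$, of degree at most $D$ in each variable and of length at
most $H$, such that $F(X,\lambda)$ is a nonzero polynomial in $X$ with the root
$v_s(\lambda)$.
\end{lemma}
\begin{proof}
For memoryless strategies $\sigma,\pi$, let $P$ be the transition matrix of
$G_\lambda$ on $S$. Its row sums are less than 1, so
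$\Delta(\sigma,\pi)=\det(Q(I-P))$ is positive. Let $\Delta_s(\sigma,\pi)$ be this
determinant with column $s$ replaced by $(Q\lambda_tr(t))_{t\in S}$. By Cramer's
rule, the expected payoff from $s$ is $\Delta_s/\Delta$. For pure $\sigma,\pi$,
both determinants are integer polynomials in $\lambda$ of degree at most 1 in
each variable. They have length at most $(4Q)^n$, since the lengths of the
entries in a row sum to at most $4Q$.

Choose a basic optimal pair $x_t,y_t$ of $U_t(v(\lambda))$ for every $t$. Let
$W(X)$ be the matrix with entries $\Delta_s(\sigma,\pi)-X\Delta(\sigma,\pi)$. Its
columns are all pure memoryless $\pi$. Its rows are the pure memoryless $\sigma$
that choose from the supports of the $x_t$, so there are at most $D$ rows. Let
$c=v_s(\lambda)$. Since determinants are multilinear in their rows, mixing the
rows of $W(c)$ with the probabilities $\prod_tx_t(\sigma(t))$ yields
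$\Delta_s(x,\pi)-c\Delta(x,\pi)$ in column $\pi$. This is nonnegative because $x$
is optimal. Together with the same argument for $y$, we obtain $\val W(c)=0$.

All entries of $W(X)$ strictly decrease in $X$. Thus for a sequence of numbers
$c_i<c$ converging to $c$, the values $\val W(c_i)$ are positive and tend to 0.
Along a subsequence, Lemma~\ref{lem:ss} selects one and the same square submatrix
$W'$. Then $\det W'(c_i)\ne0$ and $\det W'(c_i)\to0$. Hence $F=\det W'$, as a
polynomial in $X$ and the stopping probabilities, has the required properties.
\qed
\end{proof}

\begin{lemma}\label{lem:rate}
Every $v_s(0)$ is a root of a nonzero integer polynomial of degree at most $D$
and length at most $H$. Moreover, let
\[
0<\eta<\tfrac12(2H^2)^{-D^2},\qquad \varepsilon=\eta^D/H,\qquad
\lambda_j=\varepsilon^{(D+1)^{n-j}}\quad(j\in S).
\]
Then $\|v(\lambda)-v(0)\|_\infty\le2\eta$.
\end{lemma}
\begin{proof}
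Let $\mathcal Z$ be the finite set of complex roots of all nonzero integer
polynomials of degree at most $D$ and length at most $H$. By
Lemma~\ref{lem:height}, distinct points of $\mathcal Z$ have distance at least
$(2H^2)^{-D^2}$. So the closed discs of radius $\eta$ around them are disjoint.
Consider
\[
\Lambda=\{\,\mu\in\reals^S \mid 0<\mu_j\le\varepsilon(\mu_{j+1}\cdots\mu_n)^D
\text{ for all } j\,\}.
\]
This set contains $\lambda$. It is a continuous image of $(0,1]^n$, and hence
connected.

Let $\mu\in\Lambda$ and $c=v_s(\mu)\in[0,1]$. Write the polynomial of
Lemma~\ref{lem:poly} for $s$ and $\mu$ as $\sum_\alpha F_\alpha(X)Y^\alpha$, and
let $\alpha$ be the lexicographically least exponent vector with
$F_\alpha\neq0$. If another occurring exponent vector $\alpha'$ first differs
from $\alpha$ at index $j$, then
$\mu^{\alpha'-\alpha}\le\mu_j/(\mu_{j+1}\cdots\mu_n)^D\le\varepsilon$. Hence
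$|F_\alpha(c)|\le H\varepsilon=\eta^D<1$. Since $F_\alpha$ is a nonzero integer
polynomial of degree at most $D$, it is not constant and has a root within $\eta$
of $c$.

Thus the connected set $v_s(\Lambda)$ lies in the union of the discs, and
therefore in one of them. By Lemma~\ref{lem:limit}, $v_s(0)$ is in the closure of
$v_s(\Lambda)$, so it lies in the same disc. This proves the second assertion.
Since $\eta$ can be arbitrarily small, it also shows $v_s(0)\in\mathcal Z$.
\qed
\end{proof}

\subsection{Refinement in stopping games}\label{sec:refine}

Fix $\lambda\in(0,1)^S$. Let $v^*=v(\lambda)$, and let $x^*_s,y^*_s$ be optimal
in $U_s(v^*)$ for each $s$. In this subsection we delete all actions outside the
supports of these strategies. Since $\val U_s(v^*)=0$, complementary slackness
gives
\begin{equation}\label{eq:slack}
U_s(v^*)\,y^*_s=0,\qquad (x^*_s)^{\top}U_s(v^*)=0 .
\end{equation}
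A \emph{$\beta$-hint} is a pair $(x,y)$ of memoryless strategies, with the same
supports as $(x^*,y^*)$, such that all ratios
\[
\xi^*_{sa}=x^*_{sa}/x_{sa},\qquad z^*_{sb}=y^*_{sb}/y_{sb}
\]
lie in $[1-\beta,1+\beta]$. Throughout, we fix a $\beta$-hint with
$\beta\le1/(24n)$.

\head{Visit weights.}
Add a state $\bot$ that represents stopping. Put
$p_{sab}(t)=(1-\lambda_s)\delta(s,a,b)(t)$ for $t\in S$, and
$p_{sab}(\bot)=\lambda_s$. Let $P(s,t)=\sum_{a,b}x_{sa}y_{sb}\,p_{sab}(t)$, let
$P_S$ be the restriction of $P$ to $S\times S$, and let
$w^{\top}=\one^{\top}(I-P_S)^{-1}$. Thus $w_s$ is the expected number of visits to
$s$ under the hint, summed over all initial states. In the sums below, $s$ ranges
over $S$ and $t$ over $S\cup\{\bot\}$. Every
$\varphi:S\cup\{\bot\}\to\reals$ satisfies
\begin{equation}\label{eq:flow}
\sum_sw_s\sum_tP(s,t)(\varphi_t-\varphi_s)=\sum_s(\varphi_\bot-\varphi_s).
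\end{equation}
Indeed, we may subtract a constant so that $\varphi_\bot=0$, and then the identity
follows from $w^{\top}(I-P_S)=\one^{\top}$. For $e\in\reals^S$ we put $e_\bot=0$
and define
\[
\|e\|_w=\sum_sw_s\sum_tP(s,t)\,|e_t-e_s| .
\]
The next lemma says that moving the absolute value outside the inner sum loses a
factor of at most $2n$, however small the stopping probabilities are.

\begin{lemma}\label{lem:norm}
Let $e\in\reals^S$, let $f_s=\sum_tP(s,t)(e_t-e_s)$, and let
$\Phi=\sum_sw_s|f_s|$. Then
\[
\sum_s|e_s|\;\le\;\Phi\;\le\;\|e\|_w\;\le\;2n\,\Phi .
\]
\end{lemma}
\begin{proof}
We have $e=-(I-P_S)^{-1}f$, and the inverse is nonnegative. This gives the first
inequality. The second is the triangle inequality. For the third, fix $u\in S$
and let $\varphi_t=|e_t-e_u|$. By convexity,
$\varphi_t-\varphi_s\ge\mathrm{sgn}(e_s-e_u)(e_t-e_s)$. So the term of a state
$s\neq u$ on the left of~\eqref{eq:flow} is at least $-w_s|f_s|$. Also
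$\varphi_\bot-\varphi_s\le|e_s|$. Hence
\[
w_u\sum_tP(u,t)\,|e_t-e_u|\le\Phi+\sum_s|e_s|\le2\Phi .
\]
Summing over $u$ completes the proof.
\qed
\end{proof}

\head{The scaled equations.}
Let $N(v)$ be the block-diagonal matrix with rows $(s,a)$ and columns $(s,b)$
whose block $s$ has the entries
\[
w_s\,x_{sa}\,y_{sb}\,U_s(v)_{ab}.
\]
It has at most $R=nm$ rows and at most $R$ columns. Put $N^*=N(v^*)$.
By~\eqref{eq:slack}, we have $N^*z^*=0$ and $(\xi^*)^{\top}N^*=0$. The map $N$ is
affine. Its linear part $L(e)=N(v+e)-N(v)$ has the entries
$w_sx_{sa}y_{sb}\sum_tp_{sab}(t)(e_t-e_s)$. We write $|\cdot|$ for the Euclidean
norm of a vector and for the operator norm of a matrix. The latter is at most the
sum of the absolute values of the entries, so
\begin{equation}\label{eq:lip}
|L(e)|\le\|e\|_w .
\end{equation}
Let $K=8nR$. Call a vector $z$, indexed by the columns, \emph{admissible} if all
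its entries are within $1/(12n)$ of~1.

\begin{lemma}\label{lem:error}
For every admissible $z$ and every $e\in\reals^S$, we have
\[
\|e\|_w\le K\,|N(v^*+e)z| \qquad\text{and}\qquad \|e\|_w\le K\,|L(e)z| .
\]
\end{lemma}
\begin{proof}
Let $g$ be either of the vectors $N(v^*+e)z$ and $L(e)z$, and let
$c_s=\sum_a\xi^*_{sa}g_{sa}$. Since $(\xi^*)^{\top}N^*=0$ holds in each block, in
both cases
\[
c_s=w_s\sum_{a,b}\xi^*_{sa}z_{sb}\,x_{sa}y_{sb}\sum_tp_{sab}(t)(e_t-e_s).
\]
We have $|\xi^*_{sa}z_{sb}-1|\le1/(4n)$, and thus
$\sum_s|c_s-w_sf_s|\le\|e\|_w/(4n)$, with $f$ as in Lemma~\ref{lem:norm}. That
lemma now gives $\|e\|_w\le2n\sum_s|c_s|+\frac12\|e\|_w$. Hence
\[
\|e\|_w\le4n\sum_s|c_s|\le8n\sum_{s,a}|g_{sa}|\le K|g| ,
\]
as required.
\qed
\end{proof}

\head{Informal description of algorithm.}
Algorithm~\ref{alg:refine} seeks a solution of $N(v)z=0$ with $z$ close to
$\one$. In each iteration it linearizes this system and solves it by least
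squares, with a penalty on the change of $z$. By Lemma~\ref{lem:error}, a small
residual $\rho=|N(v)z|$ forces $v$ to be close to $v^*$. It does not force $z$ to
be close to $z^*$, since $N^*$ can have very small singular values. We shall see
that the error of $z$ along such a singular direction can be ignored until $\rho$
falls to the corresponding singular value. The algorithm uses only $\rho^2$, so
it takes no square roots.

\begin{algorithm}[t]
\caption{Refine}\label{alg:refine}
\begin{tabbing}
aa \= aaa \= aaa \= \kill
\> {\bf Input:} $G$, $r$, $\lambda$, a hint $(x,y)$, and a number $J$ of iterations.\\
\> {\bf Output:} a vector $v\in\reals^S$.\\
\> 1. Compute $w$ and the affine map $N$; \ $v:=0$; \ $z:=\one$;\\
\> 2. {\bf repeat} $J$ times\\
\>\> 2.1 $\rho^2:=|N(v)z|^2$; \ {\bf if} $\rho^2=0$ {\bf then return} $v$;\\
\>\> 2.2 let $(v',d)$ minimize $|N(v')z+N(v)d|^2+\rho^2|d|^2$;\\
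\>\> 2.3 $v:=v'$; \ $z:=z+d$;\\
\> 3. {\bf return} $v$.
\end{tabbing}
\end{algorithm}

By the \emph{singular values} of $N^*$ we mean the square roots of the
eigenvalues of $(N^*)^{\top}N^*$. There are at most $R$ of them.

\begin{lemma}\label{lem:step}
Suppose that $\theta=|z-z^*|\le K^{-10}$ and $\rho=|N(v)z|>0$. Let $\kappa_-$ be
the largest singular value of $N^*$ smaller than $\rho$, or $0$ if there is none.
Let $\kappa_+$ be the smallest singular value that is at least $\rho$, or
$\infty$ if there is none. Then the quadratic function in Step~2.2 is strictly
convex, and $z'=z+d$ and $\rho'=|N(v')z'|$ satisfy
\[
|z'-z^*|\le4K\theta,\qquad
\rho'\le\tfrac12\max\bigl\{\kappa_-,\ \rho\sqrt{\rho/\kappa_+}\bigr\}.
\]
\end{lemma}
\begin{proof}
Since $K\ge8n$, every vector within distance $4K^{-9}$ of $z^*$ is admissible. In
particular $z$ is admissible, and $|z|\le2\sqrt R\le K$. The quadratic part of
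the function in Step~2.2 is $|L(v')z+N(v)d|^2+\rho^2|d|^2$. It vanishes only if
$d=0$ and $L(v')z=0$, and then $v'=0$ by Lemmas~\ref{lem:error}
and~\ref{lem:norm}. This proves strict convexity.

Let $e=v-v^*$. By~\eqref{eq:lip} and Lemma~\ref{lem:error}, we have
$|L(e)|\le K\rho$. Hence
\[
|N^*(z-z^*)|=|N(v)z-L(e)z|\le2K^2\rho .
\]
Let $-d_0$ be the orthogonal projection of $z-z^*$ onto the span of the
eigenvectors of $(N^*)^{\top}N^*$ with singular value at least $\rho$. Then
\[
|N^*(z+d_0)|\le\kappa_-\theta,\qquad |d_0|\le\theta,\qquad
|d_0|\le2K^2\rho/\kappa_+ .
\]
The geometric mean of the last two bounds gives
$|d_0|\le2K\sqrt{\theta\rho/\kappa_+}$.

Let $\mu^2$ be the minimum in Step~2.2, with $\mu\ge0$. We compare it with the
candidate $(v^*,d_0)$. Since $N^*z+N(v)d_0=N^*(z+d_0)+L(e)d_0$, we obtain
\begin{equation}\label{eq:mu}
\mu\le\kappa_-\theta+K\rho|d_0|+\rho|d_0|\le\kappa_-\theta+2K\rho|d_0| .
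\end{equation}
Therefore $|d|\le\mu/\rho\le3K\theta$ and $|z'-z^*|\le4K\theta$. So $z'$ is
admissible, and $e'=v'-v^*$ satisfies $|L(e')|\le K\rho'$. Now
\[
N(v')z'=\bigl(N(v')z+N(v)d\bigr)+L(e')d-L(e)d .
\]
Using $K|d|\le\frac12$ and $\rho|d|\le\mu$, we get
$\rho'\le\mu+\frac12\rho'+K\mu$, and so $\rho'\le4K\mu$. By~\eqref{eq:mu},
\[
\rho'\le4K\theta\cdot\kappa_-+16K^3\sqrt\theta\cdot\rho\sqrt{\rho/\kappa_+}.
\]
Both $4K\theta$ and $16K^3\sqrt\theta$ are at most $\frac14$, because
$\theta\le K^{-10}$ and $K\ge8$.
\qed
\end{proof}

\begin{theorem}\label{thm:refine}
Let $k$ be an integer with $2^k\ge3\log K$, let $J=(R+1)(2k+4)$, and let
$\beta=(4K)^{-J-11}$. For every $\lambda\in(0,1)^S$ and every $\beta$-hint,
Algorithm~\ref{alg:refine} returns a vector $v$ with
$\|v-v(\lambda)\|_\infty\le2^{-2^k}$. The number of arithmetic operations is
polynomial in $n$, $m$, and $k$, with a bound independent of $\lambda$.
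\end{theorem}
\begin{proof}
Initially $|z-z^*|\le K\beta$. By induction and Lemma~\ref{lem:step}, after
$i\le J$ iterations we have $|z-z^*|\le(4K)^iK\beta\le K^{-10}$. So the lemma
applies in every iteration, and in particular $\rho$ decreases. By
Lemmas~\ref{lem:norm} and~\ref{lem:error}, at all times
\begin{equation}\label{eq:final}
\|v-v^*\|_\infty\le K\rho .
\end{equation}
We may thus assume that the algorithm does not return in Step~2.1.

We first bound the singular values. Applying~\eqref{eq:flow} to the indicator
function of $\bot$ gives $\sum_sw_s\lambda_s=n$. Hence the entries of $N(0)$,
which are nonnegative, sum to at most $n$. Lemma~\ref{lem:error} with $e=-v^*$
and $z=\one$ gives $\|v^*\|_w\le Kn$. Thus
$|N^*|\le|N(0)|+|L(v^*)|\le n+Kn\le K^2$.

Call a maximal run of iterations a \emph{phase} if the number of singular values
that are at least $\rho$ is the same at the start of each of them. There are at
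most $R+1$ phases, so some phase has at least $2k+4$ iterations. The numbers
$\kappa_-$ and $\kappa_+$ are constant in this phase, and each of its iterations
except possibly the last ends with $\rho'>\kappa_-$. For these iterations,
Lemma~\ref{lem:step} shows that $\kappa_+$ is finite and that
\[
\log(\kappa_+/\rho')\ge1+\tfrac32\log(\kappa_+/\rho).
\]
At the start of the phase, $\log(\kappa_+/\rho)\ge0$. After $2k+3$ iterations it
is therefore at least $(3/2)^{2k+2}\ge2^{k+1}\ge2^k+3\log K$. Since
$\kappa_+\le K^2$, from then on $K\rho\le2^{-2^k}$, and~\eqref{eq:final} gives
the accuracy.

Step~1 solves one nonsingular linear system. By strict convexity, so does each
execution of Step~2.2. These systems have dimension at most $n+R$, which gives
the bound on the number of operations.
\qed
\end{proof}

It remains to show that hints have short descriptions.

\begin{lemma}\label{lem:circuit}
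Let $\lambda_s=2^{-E_s}$ with integers $1\le E_s\le2^k$. There is a closed
circuit, of size polynomial in $|G|$ and $k$, that computes a vector $\hat v$
with $\|\hat v-v(\lambda)\|_\infty\le2^{-2^k}$.
\end{lemma}
\begin{proof}
We may increase $k$ so that $2^k\ge3\log K$. Below, $\mathrm{poly}$ denotes
polynomials in $|G|$ and $k$. Clearing denominators in $F(X,\lambda)$ from
Lemma~\ref{lem:poly} shows that each $v^*_s$ has degree at most $D$ and height at
most $\log H+nD2^k$. Take the pairs $x^*_s,y^*_s$ to be basic. They are computed
from $v^*$, $\lambda$, and the data by a circuit of polynomial size, and each
gate at most doubles the largest value of $h+1$. So their entries have height at
most $2^{\mathrm{poly}}$. They lie in the field $\rats(v^*_1,\ldots,v^*_n)$, of
degree at most $D^n\le2^{\mathrm{poly}}$. By Lemma~\ref{lem:height}, every
nonzero entry is at least $2^{-2^{\mathrm{poly}}}$.

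Let $\beta$ be as in Theorem~\ref{thm:refine}, and note that $\log(1/\beta)$ is
polynomial. Round each nonzero entry down to $\lceil\log(1/\beta)\rceil+4$
significant binary digits. The relative error is at most $\beta/8$, so
normalizing the rounded vectors gives a $\beta$-hint. Each rounded entry has a
mantissa and an exponent of polynomially many bits. Hence the hint has a closed
circuit of polynomial size, as do $\lambda$ and the data. Appending the operations
that Algorithm~\ref{alg:refine} performs on this input gives the desired circuit.
\qed
\end{proof}

\subsection{Concurrent games with limsup and liminf objectives}

We now return to the full action sets and prove the complexity bounds. The
circuits of Lemma~\ref{lem:circuit} serve as witnesses. A verifier need not know
how a circuit was obtained, because it can test the output against Shapley's
equations.

\begin{theorem}\label{thm:main}
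Given a concurrent game structure $G$ with rational probabilities, a rational
reward function $r$, a state $s$, and a rational $q$, whether the value at $s$ is
less than, equal to, or greater than $q$ can be decided in
$\NP^{\SLP}\cap\coNP^{\SLP}$ for (a)~the objective $\limsup(r)$, and (b)~the
objective $\liminf(r)$. The same holds for reachability, parity, and
limit-average objectives.
\end{theorem}
\begin{proof}
We first treat $\prio(r)$, which covers all cases except the limit average. We
describe a nondeterministic polynomial-time machine with a PosSLP oracle such
that some run does not reject, and every run that does not reject outputs the
sign of $v_s(0)-q$. This gives membership in both classes.

\emph{Parameters.} Let the numerator and the denominator of $q$ have at most
$\ell$ bits, and put
\[
\gamma=(2^{\ell+1}H^2)^{-D^2},\qquad \eta=\gamma/8 .
\]
By Lemmas~\ref{lem:rate} and~\ref{lem:height},
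\begin{equation}\label{eq:gap}
v_s(0)=q\qquad\text{or}\qquad|v_s(0)-q|\ge\gamma .
\end{equation}
Let $\lambda$ be given by Lemma~\ref{lem:rate} for this $\eta$. The numbers
$\gamma$, $\eta$, and $\lambda_t$ are powers of two whose exponents have
polynomially many bits. Closed circuits for them can be written down in
polynomial time.

\emph{The machine.} It guesses a closed circuit of polynomial size that computes
a vector $\hat v\in\rats^S$ and vectors $\hat x_t\in\rats^{A_t}$ and
$\hat y_t\in\rats^{B_t}$ for all $t\in S$. With the oracle it checks that there is
no division by zero, that all $\hat x_t$ and $\hat y_t$ are probability
distributions, and that
\begin{equation}\label{eq:check}
\hat x_t^{\top}U_t(\hat v)\ge-\lambda_t\eta\,\one^{\top},\qquad
U_t(\hat v)\,\hat y_t\le\lambda_t\eta\,\one\qquad(t\in S).
\end{equation}
It rejects if a check fails. Otherwise it outputs 0 if $|\hat v_s-q|<\gamma/2$,
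and the sign of $\hat v_s-q$ if not.

\emph{Soundness.} Replacing $\hat v$ by $\hat v-\eta\one$ adds $\lambda_t\eta$ to
every entry of $U_t$. So~\eqref{eq:check} gives
$\Psi(\hat v-\eta\one)\ge\hat v-\eta\one$. Iterating the monotone contraction
$\Psi$ yields $v(\lambda)\ge\hat v-\eta\one$, and symmetrically
$v(\lambda)\le\hat v+\eta\one$. With Lemma~\ref{lem:rate} we get
$|\hat v_s-v_s(0)|\le3\eta<\gamma/2$. By~\eqref{eq:gap}, the output is correct.

\emph{Completeness.} Let $k$ be least with
$2\cdot2^{-2^k}\le\eta\min_t\lambda_t$. Then $k$ is polynomial in the input size,
and Lemma~\ref{lem:circuit} applies and provides a circuit for a vector $\hat v$.
The entries of $U_t(\hat v)$ differ from those of $U_t(v(\lambda))$ by at most
$2\|\hat v-v(\lambda)\|_\infty\le\lambda_t\eta$. Hence
$|\val U_t(\hat v)|\le\lambda_t\eta$. A basic optimal pair of $U_t(\hat v)$
therefore satisfies~\eqref{eq:check}, and it needs only polynomially many further
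gates.

\emph{Limit average.} The vector $v(\tau\one)$ is the normalized discounted value
for the discount factor $1-\tau$. By the theorem of Mertens and Neyman~\cite{MN},
it converges to the limit-average value as $\tau\downarrow0$. In the proof of
Lemma~\ref{lem:rate}, take $\Lambda=\{\tau\one\mid0<\tau\le\varepsilon\}$. The
polynomial $F(X,Y,\ldots,Y)$ is nonzero and has length at most $H$. Its nonzero
coefficient of lowest order in $Y$ again has absolute value at most
$H\varepsilon$ at $X=v_s(\tau\one)$. So Lemma~\ref{lem:rate} holds with the
limit-average value in place of $v(0)$ and with $\lambda=\varepsilon\one$. The
rest of the argument is unchanged.
\qed
\end{proof}

The limit-average rewards in~\cite{AC} may depend on the actions. This case is
covered as well: route each move through a new state $(s,a,b)$ with reward
$2r(s,a,b)$, and give the original states reward~0.

The oracle can be removed precisely when PosSLP itself has short witnesses.

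\begin{corollary}
The threshold problem for concurrent games with limsup objectives is in
$\NP\cap\coNP$ if and only if $\SLP\in\NP$. The same holds for liminf objectives.
\end{corollary}
\begin{proof}
An integer $a$ is not positive if and only if $1-a$ is positive. So $\SLP\in\NP$
implies $\SLP\in\NP\cap\coNP$, and hence $\NP^{\SLP}=\NP$ and
$\coNP^{\SLP}=\coNP$. Now apply Theorem~\ref{thm:main}. Conversely, PosSLP has a
polynomial-time many-one reduction to the threshold problem for concurrent
reachability games~\cite[Theorem~4.1]{AC}, and reachability is a special case of
both objectives.
\qed
\end{proof}

Finally, when $D$ is polynomially bounded, neither the oracle nor the
nondeterminism is needed.

\begin{theorem}
For concurrent games with rational data and limsup or liminf objectives, the
value at a state can be compared exactly with a rational $q$ in deterministic
time polynomial in $|G|$, the bit length of $q$, and
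$D=\prod_s\min\{|A_s|,|B_s|\}$.
\end{theorem}
\begin{proof}
By~\cite[Theorems 1.1 and 6.1]{ACIT}, the values of concurrent games with limsup
and liminf objectives can be approximated within $2^{-a}$ in deterministic time
polynomial in $|G|$ and $a$. Take $2^{-a}=\gamma/4$, with $\gamma$ as
in~\eqref{eq:gap}. Then $a=2+D^2(\ell+1+2\log H)$ is polynomial in $|G|$, $\ell$,
and $D$. By~\eqref{eq:gap}, the approximation determines the sign of $v_s(0)-q$.
\qed
\end{proof}

\end{document}
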